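# Generalization Analysis of Stochastic Weight Averaging with Data-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic weight averaging (SWA) on non-convex losses has been analysed under uniform sampling, with or without replacement. We determine its worst-case generalization error over all samplers, including those that inspect the training set. Let the loss be bounded, Lipschitz and $\beta$-smooth, let the step sizes be at most $c/t$, and put $a=c\beta$. If the training choices carry $\kappa$ nats of information about the $n$ examples, the error after $T$ steps is at most of order

$$\frac{T^{\frac a{1+a}}(1+\bar\kappa)^{\frac1{2+2a}}}{n}+\sqrt{\frac{\bar\kappa}{n}},\qquad \bar\kappa=\min\Big\{\kappa,\ T^{\frac{2a}{1+2a}}\ln n\Big\}.$$

The bound is dimension-free and allows data-dependent step sizes and averaging weights. Wherever it is non-trivial, it is tight up to a factor $\sqrt{\ln n}$. It is tight up to constants when $T^{a/(1+a)}\le\sqrt n$. For importance sampling with bounded probability ratios, the exact order is $T^{a/(1+2a)}/\sqrt n$. We also derive high-probability bounds, and show that the stability rate $T^{a/(2+a)}/n$ previously stated for SWA is false.

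## 1. Introduction

SWA (Izmailov et al., 2018) returns an average of the iterates of stochastic gradient descent (SGD). Its generalization is usually studied through stability. For non-convex losses and uniform sampling, Hardt et al. (2016) proved that SGD has stability $O(T^{a/(1+a)}/n)$. Wang et al. (2024a) stated the rate $O(T^{a/(2+a)}/n)$ for SWA, with and without replacement. That exponent is too small to be true (Proposition 5.3), so it cannot be lowered further. We correct the theorem and extend it from these two samplers to all samplers.

Many training procedures do look at the data before choosing an example. Importance sampling, curricula and hard-example mining are examples. Averaging weights may also be trained (Li et al., 2023). Three obstacles arise in analysing such procedures. ① Replacing one example can change every sampled index, so the usual coupling of two runs fails. ② A sampler can reveal $T\ln n$ nats about the data, which makes a direct information bound vacuous within one pass. ③ A matching lower bound needs a bounded loss that amplifies small perturbations at the full rate $\beta$ and converts them into overfitting.

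We handle the first obstacle by deleting random sets of examples, and the second by randomly rounding the step sizes. Both are done at many scales. For the third, we build a loss that recognises codewords in the set of sampled examples. Throughout,

$$\tau=T^{\frac a{1+a}},\qquad k=T^{\frac{2a}{1+2a}},\qquad \theta=\frac1{2+2a},\qquad \Psi(\kappa)=\frac{\tau(1+\kappa)^\theta}{n}+\sqrt{\frac\kappa n}.$$

*Table 1. Non-convex generalization bounds, up to constants and capped at 1. Here $\Lambda\ge640$ is a constant.*

| Sampling | Earlier bound | This paper |
|---|---|---|
| Information at most $\kappa$ | $\tau/n$ for uniform SGD, where $\kappa=0$ (Hardt et al., 2016) | $\Psi(\min\{\kappa,k\ln n\})$, nearly tight |
| Posterior $Q$, prior $P$, confidence $1-\delta$ | $\sqrt{(1+\chi^2(Q\Vert P))\,\tau/(\delta n)}$ for SGD (London, 2017) | $\Psi(\mathrm{KL}(Q\Vert P)+\ln(3/\delta))$ |
| Probabilities at most $\Lambda/n$ | $\sqrt{T\ln n/n}$ (sample compression) | $\sqrt{k/n}$, tight |
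| Arbitrary | $\sqrt{T\ln n/n}$ (sample compression) | $\sqrt{k\ln n/n}$, tight if $k\le n^{1-\Omega(1)}$ |

### 1.1. Our Contributions

Let $\mathcal E(n,T,\kappa)$ be the supremum of the absolute expected generalization error of SWA. The supremum is over all dimensions, distributions, admissible losses, and training plans whose mutual information with the sample is at most $\kappa$. Section 3 gives the definitions.

**Theorem 1.1.** *Let $n$ and $T$ exceed a constant depending on $c,\beta,L$. Let $\kappa\in[0,\infty]$ and $\bar\kappa=\min\{\kappa,k\ln n\}$. Then*

$$\frac{\min\{1,\Psi(\bar\kappa)\}}{\sqrt{\ln n}}\ \lesssim\ \mathcal E(n,T,\kappa)\ \lesssim\ \min\{1,\Psi(\bar\kappa)\}.$$

*If $\tau\le\sqrt n$, the factor $\sqrt{\ln n}$ can be removed.*

The components of this result are as follows.

- We bound the cost of $\kappa$ nats of adaptivity with no logarithmic loss (Theorem 4.1). This yields high-probability and PAC-Bayes bounds (Corollary 4.2).
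- We show that the cost saturates. Any run generalizes as if it depended on only $k$ examples (Theorem 4.3). In particular, one pass generalizes in every order, for every $c$.
- We prove lower bounds for ordinary SWA, including for bounded importance sampling and for sampling without replacement (Theorems 5.1 and 5.2).

## 2. Related Work

**SWA algorithm.** Hardt et al. (2016) analysed averaging for convex losses. Wang et al. (2024a) considered non-convex losses, and Wang et al. (2024b) considered averages over a finite window. All three use uniform sampling.

**Generalization analysis.** Kuzborskij & Lampert (2018) gave distribution-dependent stability bounds for SGD, and Zhang et al. (2021) studied tightness. Nikolakakis et al. (2023) proved $O(T^a/n)$ for all data-independent schedules, without assuming a bounded loss.

For deterministic $\gamma$-uniformly stable algorithms, the work of Feldman & Vondrák (2019) and Bousquet et al. (2020) has led to the optimal tail $\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}$ (Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026). Our deletion argument is inspired by the dyadic decompositions in the first two of these papers.

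**SGD with data-dependent sampling.** London (2017) placed PAC-Bayes posteriors on index sequences. His non-convex bound is polynomial in the $\chi^2$ divergence and in $1/\delta$, and he asked for polylogarithmic dependence on $1/\delta$. Zhou et al. (2023; 2025) obtained bounds linear in the KL divergence and applied them to convex losses. Park et al. (2022) bounded the error uniformly over index sequences by exploiting contraction. The generic bound in Table 1 follows from sample compression (Littlestone & Warmuth, 1986).

We also use the information bound of Xu & Raginsky (2017), the idea of chaining it (Asadi et al., 2018), and Maurey's sparsification (Pisier, 1981).

The closest works are Wang et al. (2024a), whose assumptions we keep, and London (2017), whose treatment of the indices as a data-dependent random object we adopt.

## 3. Preliminary

### 3.1. Problem Setup

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ with $n\ge3$. For $w\in\mathbb R^d$, put

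$$f(w,z)=\mathbb E_{z'\sim\mathcal D}\,g(w;z')-g(w;z),\qquad \mathcal G(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$

Thus $\mathcal G$ is the population risk minus the empirical risk.

**Definition 3.1.** A loss is *admissible* if every $g(\cdot;z)$ takes values in $[0,1]$, is $L$-Lipschitz, and has a $\beta$-Lipschitz gradient.

The numbers $c,\beta,L>0$ are fixed. All constants, including those hidden in $\lesssim$, depend only on them. All functions are assumed measurable. We use the identities $\tau^{1+a}=T^a=k^{a+1/2}$ and $\tau k^\theta=k$.

### 3.2. SGD and SWA Algorithm

A *plan* $\pi=(i_t,\alpha_t,p_t)_{t\le T}$ consists of indices $i_t\in[n]$, step sizes $0\le\alpha_t\le c/t$, and a probability vector $p$. From a fixed $w_0$ it produces

$$w_t=w_{t-1}-\alpha_t\nabla g(w_{t-1};z_{i_t}),\qquad \bar w_T=\sum_{t=1}^Tp_tw_t.$$

The whole plan may be random and may depend on $S$. *Standard SWA* has $\alpha_t=c/t$ and $p_t=1/T$. The last iterate is the case $p_T=1$.

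**Definition 3.2.** A plan is *$\rho$-adaptive* if $I(S;(i_t)_{t\in J})\le\rho|J|$ for every $J\subseteq[T]$.

This places no condition on the step sizes or weights, and every plan is $(\ln n)$-adaptive.

Call a sampler *$\Lambda$-bounded* if $\mathbb P(i_t=i\mid S,i_1,\dots,i_{t-1})\le\Lambda/n$ always. Such a sampler is $(\ln\Lambda)$-adaptive. Indeed, $(i_t)_{t\in J}$ has entropy at most $|J|\ln n$, and by the chain rule its entropy given $S$ is at least $|J|\ln(n/\Lambda)$.

### 3.3. Stability and Generalization Definition

The expected generalization error is $\mathbb E\,\mathcal G(\bar w_T)$. The uniform stability is the supremum of $\mathbb E[g(\bar w_T;z)-g(\bar w_T';z)]$ over $z$ and over pairs of samples differing in one example.

Our upper bounds use the following change of measure in place of stability. It is proved in Appendix A.

**Lemma 3.3.** *Let $(S,Y)$ have any law $Q$ with $\mathrm{KL}(Q\Vert\mathcal D^n\otimes Q_Y)\le\kappa$. Let $B\subseteq[n]$ be a function of $Y$ with $|B|\le D$. Let $W,W'$ be functions of $Y$ and $(z_i)_{i\notin B}$. Put*

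$$X=\sum_{i\in B}\big(f(W,z_i)-f(W',z_i)\big),\qquad\Delta=\min\{1,L\|W-W'\|\}.$$

*Then*

$$|\mathbb E_QX|\le\sqrt{2\kappa D\,\mathbb E_Q\Delta^2},\qquad \mathbb E_Q|X|\le\sqrt{2(\kappa+\ln2)D\,\mathbb E_Q\Delta^2}.$$

*The same bounds hold for $X=\sum_{i\in B}f(W,z_i)$ with $\Delta=1$.*

## 4. Generalization Bound under Non-Convexity

In this section $g$ is any admissible loss. Full proofs are in Appendix B.

### 4.1. Sampling with Limited Information

**Theorem 4.1.** *If $I(S;\pi)\le\kappa$, then*

$$|\mathbb E\,\mathcal G(\bar w_T)|\lesssim\Psi(\kappa).$$

*More generally, this holds under every joint law $Q$ of $(S,\pi)$ with $\mathrm{KL}(Q\Vert\mathcal D^n\otimes Q_\pi)\le\kappa$.*

*Proof sketch.* In any plan, all but $O(j)$ examples have influence $O(\gamma_j)$ on the output, where $\gamma_j=(\tau/j)^{1+a}$. From a group of about $j$ such examples, delete $D$ at random and upweight the others. The output moves by only $O(\gamma_j\sqrt D)$, and the deleted examples act as a test set. Chaining over $D$ shows that each example overfits by about $\gamma_j\sqrt{1+\kappa}$. This drops below 1 at $j=\tau(1+\kappa)^\theta$. □

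**Corollary 4.2.** *Let $P$ be a data-independent distribution on plans, and let $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$ over $S$ and $\pi\sim P$, we have $|\mathcal G(\bar w_T)|\lesssim\Psi(\ln(2/\delta))$.*
2. *With probability at least $1-\delta$ over $S$, every distribution $Q$ on plans satisfies*
$$\mathbb E_{\pi\sim Q}|\mathcal G(\bar w_T)|\lesssim\Psi\big(\mathrm{KL}(Q\Vert P)+\ln(3/\delta)\big).$$

### 4.2. Arbitrary Sampling

**Theorem 4.3.** *Every $\rho$-adaptive plan satisfies*

$$\mathbb E|\mathcal G(\bar w_T)|\lesssim\sqrt{\frac{(1+\rho)k}{n}}.$$

*In particular, $\mathbb E\sup_\pi|\mathcal G(\bar w_T)|\lesssim\sqrt{k\ln n/n}$, where the supremum is over all plans.*

*Proof sketch.* Round the step sizes at random to a grid that becomes coarser with time. About $m$ steps survive, and the output moves by $O((k/m)^{a+1/2})$. The surviving steps carry $O((1+\rho)m)$ nats. Since $a>0$, the chaining sum over dyadic $m\ge k$ converges. □

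*Remark 4.4.* For $T\le n$, Theorem 4.3 gives $O(n^{-1/(2+4a)}\sqrt{\ln n})$ simultaneously for every ordering and every choice of averaging weights. The compression bound is vacuous at $T=n$.

*Remark 4.5.* Corollary 4.2 covers both samplers of Wang et al. (2024a) and gives the dependence on $\delta$ sought by London (2017). The term $\tau/n$ is multiplied by $\ln^\theta(1/\delta)$ with $\theta<1/2$. For general uniformly stable algorithms, the full factor $\ln(1/\delta)$ is necessary.

## 5. Lower Bound under Non-Convexity

All results in this section concern standard SWA, with $n$ and $T$ larger than a constant. Full proofs are in Appendix C.

### 5.1. Data-Dependent Sampling

**Theorem 5.1.** *For every $\kappa\in[0,\infty]$, there are an admissible loss, a distribution and a sampler with $I(S;\pi)\le\kappa$ such that*

$$\mathbb E\,\mathcal G(\bar w_T)\gtrsim\min\left\{1,\ \frac\tau n\Big(1+\frac{\bar\kappa}{\ln n}\Big)^\theta+\sqrt{\frac{\min\{\kappa,\,k\ln(e+n/k)\}}n}\right\}.$$

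**Theorem 5.2.** *There are an admissible loss, a distribution and a $640$-bounded sampler such that*

$$\mathbb E\,\mathcal G(\bar w_T)\gtrsim\min\{1,\sqrt{k/n}\}.$$

*If $T\le n/4$, this sampler draws without replacement.*

*Proof sketch.* The first $m$ steps record the labels of the sampled examples. A code of minimum distance $D$ lets a smooth loss identify this set of labels with a signal of size $\sqrt D/m$. The later steps amplify the signal by $(T/m)^a$. The sampler can spend its information on completing a large set to a codeword, which gives the first term of Theorem 5.1. It can also select the codeword that best fits the noise in the sample, which gives the second term and Theorem 5.2. □

**Proof of Theorem 1.1.** The upper bound is Theorem 4.1 if $\kappa\le k\ln n$, and Theorem 4.3 otherwise. The lower bound follows from Theorem 5.1 because $\theta<1/2$.

If $\tau\le\sqrt n$, then $\Psi(\bar\kappa)\le\tau/n+2\sqrt{\bar\kappa/n}$. Moreover $k\le n^{(1+a)/(1+2a)}$, so $\ln(e+n/k)\gtrsim\ln n$. The two bounds then agree up to constants. □

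### 5.2. Uniform Sampling

**Proposition 5.3.** *There is an admissible loss on $\mathbb R$ for which standard SWA has uniform stability $\gtrsim\min\{1,\tau/n\}$. This holds for uniform sampling with replacement, and without replacement when $T\le n$. It also holds for the last iterate.*

*Remark 5.4.* At $T=n$, this refutes Theorems 5.1 and 5.2 of Wang et al. (2024a) as stated. Their derivation substitutes $\alpha=c/t$ into an identity for constant step sizes, which undercounts the early steps. Wang et al. (2024b) quote the result with constant steps $c/T$. In that regime the expansion factors multiply to at most $e^a$, and the recursion of Hardt et al. (2016) already gives $O(1/n)$.

At $T=2n$, the proposition also contradicts the bound $O(T^a\ln n/n^{1+a})$ in the arXiv version of Zhang et al. (2021).

## 6. Conclusion

The worst-case error of non-convex SWA grows with the information used by the sampler and stops growing at about $k\ln n$ nats. With data-independent sampling, it vanishes exactly when $T=o(n^{1+1/a})$. With bounded importance sampling, it vanishes exactly when $T=o(n^{1+1/(2a)})$.

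**Limitations:** A gap of at most $\sqrt{\ln n}$ remains in Theorem 1.1 when $\tau>\sqrt n$. The losses in Theorems 5.1 and 5.2 depend on $n$ and $T$ and have very high dimension. Particular models and samplers may behave better.

## References

Asadi, A., Abbe, E., and Verdú, S. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

Dewasurendra, P. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D., and Wilson, A. G. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

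Kuzborskij, I. and Lampert, C. Data-dependent stability of stochastic gradient descent. *ICML*, 2018.

Li, T., Huang, Z., Tao, Q., Wu, Y., and Huang, X. Trainable weight averaging: Efficient training by optimizing historical solutions. *ICLR*, 2023.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

London, B. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. *NeurIPS*, 2017.

Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

Nikolakakis, K., Karbasi, A., and Kalogerias, D. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

Park, S., Şimşekli, U., and Erdogdu, M. A. Generalization bounds for stochastic gradient descent via localized ε-covers. arXiv:2209.08951, 2022.

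Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Wang, P., Shen, L., Tao, Z., He, S., and Tao, D. Generalization analysis of stochastic weight averaging with general sampling. *ICML*, 2024a.

Wang, P., Shen, L., Tao, Z., Sun, Y., Zheng, G., and Tao, D. A unified analysis for finite weight averaging. arXiv:2411.13169, 2024b.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., and Goswami, M. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

Zhou, S., Lei, Y., and Kabán, A. Toward better PAC-Bayes bounds for uniformly stable algorithms. *NeurIPS*, 2023.

Zhou, S., Lei, Y., and Kabán, A. Randomized pairwise learning with adaptive sampling: A PAC-Bayes analysis. arXiv:2504.02957, 2025.

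---

# Supplementary Material

## A. Proof of Lemma 3.3

Under $\mathcal D^n\otimes Q_Y$, condition on $Y$ and $(z_i)_{i\notin B}$. The summands of $X$ are then independent and centred, and each lies in an interval of length $2\Delta$. Hoeffding's lemma gives

$$\mathbb E\exp(\lambda X-\lambda^2D\Delta^2/2)\le1\qquad(\lambda\in\mathbb R).$$

The Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\Vert P)+\ln\mathbb E_Pe^F$ yields

$$\lambda\,\mathbb E_QX\le\kappa+\lambda^2D\,\mathbb E_Q\Delta^2/2.$$

Optimizing $\lambda$ proves the first bound. For the second, use $e^{\lambda|X|}\le e^{\lambda X}+e^{-\lambda X}$. The case without $W'$ is identical. □

## B. Generalization Bound under Non-Convexity

Write $W=\bar w_T$.

### B.1. Proof of Theorem 4.1

**Step 1: light examples.** For an integer $j\ge1$, call $i\in[n]$ *$j$-light* if

$$\sum_{t:\,i_t=i}t^{-1-a/2}\le j^{-1-a/2}.$$

This property is determined by $\pi$. A $j$-light index is not used before step $j$, and

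$$\sum_{t\le s:\,i_t=i}\alpha_t\le\mu_s:=c\,s^{a/2}j^{-1-a/2}.\tag{1}$$

At most $j$ indices occur in the first $j$ steps, and $\sum_{t>j}t^{-1-a/2}\le(2/a)j^{-a/2}$. Hence at most $(1+2/a)j$ indices are not $j$-light.

**Step 2: random deletion.** Fix $j\ge\tau(1+\kappa)^\theta$ and put $\gamma=(\tau/j)^{1+a}\le1$. Let $G=G(\pi)$ be a set of at most $(2+4/a)j$ indices, all $j$-light.

Let $2^H$ be the least power of two that is at least $(2+4/a)j$. Place $G$ in increasing order on the leaves of a binary tree of height $H$, and fill the remaining leaves with dummies. Each internal node chooses one child by an independent fair coin.

For $1\le l\le H$ there are $D_l=2^{H-l}$ subtrees of height $l$. The coins select one uniformly random leaf in each. Let $B_l\subseteq G$ be the selected leaves that are not dummies. Then $B_{l+1}\subseteq B_l$.

Set $\xi_i=0$ on $B_l$, $\xi_i=2^l/(2^l-1)$ on $G\setminus B_l$, and $\xi_i=1$ off $G$. Let $W_l$ be the output with the same indices and weights, but with steps $\tilde\alpha_t=\xi_{i_t}\alpha_t$. It is a function of $\pi$, the coins and $(z_i)_{i\notin B_l}$. We claim that, for every fixed $(S,\pi)$,

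$$\|W_l-W\|_{L^2}\lesssim\gamma\sqrt{D_l}.\tag{2}$$

If $j>T$, no index of $G$ is used and $W_l=W$. So assume $j\le T$. Let $\tilde w_t$ be the modified iterates, and put

$$\varepsilon_t=\sum_{s\le t}(\tilde\alpha_s-\alpha_s)\nabla g(w_{s-1};z_{i_s}),\qquad u_t=\tilde w_t-w_t+\varepsilon_t.$$

Then $u_t=u_{t-1}-\tilde\alpha_t\big(\nabla g(\tilde w_{t-1};z_{i_t})-\nabla g(w_{t-1};z_{i_t})\big)$. By smoothness,

$$\|u_t\|\le(1+\beta\tilde\alpha_t)\|u_{t-1}\|+\beta\tilde\alpha_t\|\varepsilon_{t-1}\|.$$

Since $\tilde\alpha_s\le2c/s$ and $\varepsilon_s=0$ for $s<j$, we obtain

$$\|\tilde w_t-w_t\|\le\|\varepsilon_t\|+\sum_{s=j+1}^T\frac{2a}s\|\varepsilon_{s-1}\|\exp\Big(\beta\sum_{r=s+1}^T\tilde\alpha_r\Big).\tag{3}$$

We have $\mathbb E\xi_i=1$, and $\sum|\xi_i-1|\le2$ within each subtree. The original iterates do not depend on the coins. By (1), $\varepsilon_s$ is therefore a sum of $D_l$ independent centred vectors of norm at most $2L\mu_s$. Expanding the fourth power gives

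$$\mathbb E\|\varepsilon_s\|^4\le3D_l^2(2L\mu_s)^4.$$

Likewise, $\sum_{r>s}(\tilde\alpha_r-\alpha_r)$ is a sum of $D_l$ independent centred variables bounded by $2\mu_T$. Since $D_l\mu_T^2\lesssim\gamma\le1$, Hoeffding's lemma bounds the $L^4$ norm of the exponential in (3) by a constant times

$$\exp\Big(\beta\sum_{r=s+1}^T\alpha_r\Big)\le(T/s)^a.$$

The inequalities of Minkowski and Hölder now give

$$\|\tilde w_t-w_t\|_{L^2}\lesssim\sqrt{D_l}\Big(\mu_T+\sum_{s>j}\frac{\mu_s}s\Big(\frac Ts\Big)^a\Big)\lesssim\sqrt{D_l}\,\frac{T^a}{j^{1+a}}.$$

Averaging over $t$ with the weights $p_t$ proves (2).

**Step 3: chaining within a group.** Take expectations over $Q$ and the coins, and put

$$F_l=2^l\,\mathbb E\sum_{i\in B_l}f(W_l,z_i).$$

We apply Lemma 3.3 with $Y=(\pi,\text{coins})$. Adding independent coins does not change the divergence. First, $|F_1|\lesssim\sqrt{\kappa j}$.

Next, $W_{l-1}$ uses only the coins up to height $l-1$. Given those coins, each member of $B_{l-1}$ lies in $B_l$ with probability $1/2$. Hence

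$$F_l-F_{l-1}=2^l\,\mathbb E\sum_{i\in B_l}\big(f(W_l,z_i)-f(W_{l-1},z_i)\big).$$

Neither output uses the examples in $B_l$. Use Lemma 3.3 or the trivial bound $|X|\le2D_l\Delta$, whichever is smaller. Together with (2), this gives

$$|F_l-F_{l-1}|\lesssim j\min\Big\{1,\sqrt{\tfrac{1+\kappa}{D_l}}\Big\}\min\big\{1,\gamma\sqrt{D_l}\big\}.$$

Put $x=\gamma\sqrt{1+\kappa}\le1$. The terms with $D_l\le1+\kappa$ and those with $D_l\ge\gamma^{-2}$ form geometric series with sum $O(jx)$. The remaining $O(\ln(e/x))$ terms are each $O(jx)$.

Finally, $\mathbb E\sum_{i\in G}f(W,z_i)=2^H\,\mathbb E\sum_{i\in B_H}f(W,z_i)$. By (2) with $D_H=1$, this differs from $F_H$ by $O(j\gamma)$. Therefore

$$\Big|\mathbb E\sum_{i\in G}f(W,z_i)\Big|\lesssim\sqrt{\kappa j}+jx\ln(e/x).\tag{4}$$

**Step 4: summing the groups.** Let $j_0=\lceil\tau(1+\kappa)^\theta\rceil$. We may assume $j_0<n$, since $|\mathcal G|\le1$. Let $j$ run through $j_0,2j_0,4j_0,\dots$, stopping at the first value that is at least $n$.

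Let $G_j$ consist of the indices that are $j$-light but not $2j$-light. For the last $j$, take all $j$-light indices. By Step 1, these groups satisfy the size condition of Step 2 and cover all but $O(j_0)$ indices. For $G_j$ we have $x\le(j_0/j)^{1+a}$. Summing (4) gives

$$n|\mathbb E\,\mathcal G(W)|\lesssim j_0+\sqrt{\kappa n}+j_0\sum_{q\ge0}(1+q)2^{-aq}\lesssim j_0+\sqrt{\kappa n}.\qquad\square$$

### B.2. Proof of Corollary 4.2

Let $C$ be the constant in Theorem 4.1. Suppose that the event $\{\mathcal G(W)>C\Psi(s)\}$ has probability greater than $e^{-s}$ under $\mathcal D^n\otimes P$. Let $Q$ be the law conditioned on this event. Then

$$\mathrm{KL}(Q\Vert\mathcal D^n\otimes Q_\pi)\le\mathrm{KL}(Q\Vert\mathcal D^n\otimes P)<s,$$

while $\mathbb E_Q\mathcal G(W)>C\Psi(s)$. This contradicts Theorem 4.1. The lower tail is treated in the same way, so $\mathbb P(|\mathcal G(W)|>C\Psi(s))\le2e^{-s}$. This proves part 1.

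Let $V=\inf\{s\ge0:|\mathcal G(W)|\le C\Psi(s)\}$. Integrating the tail gives $\mathbb Ee^{V/2}\le3$. By Markov's inequality, $\mathbb E_{\pi\sim P}e^{V/2}\le3/\delta$ with probability at least $1-\delta$ over $S$. On that event, Donsker–Varadhan gives

$$\mathbb E_QV\le2\,\mathrm{KL}(Q\Vert P)+2\ln(3/\delta)$$

for every distribution $Q$ on plans. Part 2 follows because $\Psi$ is increasing and concave, and $\Psi(2s)\le2\Psi(s)$. □

### B.3. Proof of Theorem 4.3

**Step 1: rounding the steps.** Let $U_1,\dots,U_T$ be independent uniform variables on $[0,1)$, independent of $(S,\pi)$. For $m\ge1$, put

$$h_t=\frac{ct^a}{m^{1+a}},\qquad N_t=\frac{c/t}{h_t}=\Big(\frac mt\Big)^{1+a},\qquad\tilde\alpha_t=h_t\Big\lfloor\frac{\alpha_t}{h_t}+U_t\Big\rfloor.$$

The rounded step vanishes outside $J=\{t:N_t+U_t\ge1\}$, a set that depends only on $U$. For $t\in J$, it takes at most $N_t+2$ values. Since $\mathbb P(t\in J)=\min\{1,N_t\}$ and $\sum_{t\le m}\ln(m/t)\le m$,

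$$\mathbb E|J|\lesssim m,\qquad\mathbb E\sum_{t\in J}\ln(N_t+2)\lesssim m.\tag{5}$$

Fix $(S,\pi)$. Then $\tilde\alpha_t$ has mean $\alpha_t$ and variance at most $h_t^2\min\{1,N_t\}$. For the run with rounded steps, $\delta_t=\tilde w_t-w_t$ satisfies

$$\delta_t=\delta_{t-1}-\alpha_t\big(\nabla g(\tilde w_{t-1};z_{i_t})-\nabla g(w_{t-1};z_{i_t})\big)-(\tilde\alpha_t-\alpha_t)\nabla g(\tilde w_{t-1};z_{i_t}).$$

The last term is centred given $U_1,\dots,U_{t-1}$. Hence

$$\mathbb E\|\delta_t\|^2\le(1+a/t)^2\,\mathbb E\|\delta_{t-1}\|^2+L^2h_t^2\min\{1,N_t\}.$$

Unrolling the recursion gives

$$\mathbb E\|\delta_t\|^2\le L^2\sum_{s\le T}\Big(\frac Ts\Big)^{2a}h_s^2\min\{1,N_s\}\lesssim\Big(\frac km\Big)^{1+2a}.\tag{6}$$

**Step 2: rounding the weights.** Round the partial sums of $p$ down to multiples of $1/M$, where $M$ is a positive integer. This gives a probability vector $\hat p$ with at most $T^M$ possible values. Summation by parts gives

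$$\Big\|\sum_t(p_t-\hat p_t)w_t\Big\|\le\frac1M\sum_{t<T}\|w_{t+1}-w_t\|\le\frac{cL\ln(eT)}M.\tag{7}$$

**Step 3: chaining.** For $l\ge0$, take $m_l=k\,4^{l/(1+2a)}$ and $M_l=\lceil2^l\ln(eT)\rceil$. Use the same $U$ at all levels, so that the corresponding sets $J_l$ increase with $l$. Let $W_l=\sum_t\hat p_t\tilde w_t$ at level $l$. By (6) and (7),

$$\|W_l-W\|_{L^2}\lesssim2^{-l}.$$

Let $Y_l$ consist of $U$, the indices $(i_t)_{t\in J_l}$, and the rounded steps and weights at levels $l$ and $l-1$. For $l=0$, omit level $l-1$. Condition on $U$ and use Definition 3.2, (5) and $\ln^2(eT)\lesssim k$. This gives

$$I(S;Y_l)\lesssim K_l:=(1+\rho)m_l+2^lk.$$

Let $A_l=\{i_t:t\in J_l\}$. Both $W_l$ and $W_{l-1}$ are functions of $Y_l$ and $(z_i)_{i\in A_l}$. Apply Lemma 3.3 with $B=[n]\setminus A_l$. For the indices in $A_l$, use the Lipschitz property, Cauchy–Schwarz, and $\mathbb E|A_l|^2\le n\,\mathbb E|J_l|\lesssim nm_l$. Together these give

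$$\mathbb E|\mathcal G(W_l)-\mathcal G(W_{l-1})|\lesssim2^{-l}\sqrt{K_l/n}.$$

The same argument, using $|f|\le1$ on $A_0$, gives $\mathbb E|\mathcal G(W_0)|\lesssim\sqrt{K_0/n}$. Since $\mathcal G(W_l)\to\mathcal G(W)$ in $L^1$,

$$\mathbb E|\mathcal G(W)|\lesssim\sqrt{\frac{(1+\rho)k}n}\sum_{l\ge0}\Big(2^{-\frac{2al}{1+2a}}+2^{-l/2}\Big)\lesssim\sqrt{\frac{(1+\rho)k}n}.$$

For the supremum, note that the output is continuous in the plan. Choose a near-maximizer from a countable dense set of plans, and take $\rho=\ln n$. □

## C. Lower Bound under Non-Convexity

Fix two smooth non-decreasing functions:

- $\zeta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\phi$ is odd, satisfies $|\phi|\le1$, is the identity on $[-\frac12,\frac12]$, and is constant on $[1,\infty)$.

All runs are standard SWA started at $0$.

### C.1. A Loss that Recognises Codewords

Suppose that each example $z$ has a *label* $x(z)$ in a finite set $\mathcal X$. Write $P$ and $\hat P$ for the population and empirical distributions of the label.

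**Lemma C.1.** *There are constants $\eta,C_0>0$ with the following property. Let $1\le D\le m$ be integers with $\sqrt D\,(\tau/m)^{1+a}\ge C_0$. Let $\mathcal C$ be a family of subsets of $\mathcal X$ whose pairwise symmetric differences have size at least $D$. For each $A\in\mathcal C$, let $u_A$ be a $[0,1]$-valued function of $z$. Then there is an admissible loss for which the following holds.*

*Suppose that, for some $s\le m$, the first $s$ sampled examples have distinct labels forming a set $A'$. Suppose that all later examples have the same label as the $s$-th, and that $|A'\triangle A|\le D/10$ for some $A\in\mathcal C$. Then*

$$\mathcal G(\bar w_T)=\eta\Big(\frac1n\sum_iu_A(z_i)-\mathbb E_{\mathcal D}u_A\Big)+\langle\xi,\hat P-P\rangle,\tag{8}$$

*where $\xi\in\mathbb R^{\mathcal X}$ is non-negative, is supported on $A'$, and has Euclidean norm at most 1.*

**Proof.** We first choose a small constant $b\le1/2$, and then a small constant $\eta\le\min\{b^2,b/(3c)\}$. Put $\lambda=\eta c/m$ and $r=\lambda\sqrt D$. Then $r\le\eta c/\sqrt m\le b/3$. The parameter is $w=(v,y)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal C}$.

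*The recording term.* Define

$$d_A(v)=\sum_{x}\big(\zeta(v_x/\lambda)-\mathbf 1_A(x)\big)^2,\qquad\psi_A(v)=\zeta\big(2-10\,d_A(v)/D\big),$$

$$F_x(v,y)=\phi(v_x)+r^2\zeta(v_x/r)\sum_{A\in\mathcal C}\psi_A(v)\,\phi(y_A/r).$$

The function $\psi_A$ equals 1 on $\{d_A\le D/10\}$ and is supported in $\{d_A\le D/5\}$. These supports are disjoint, because $\sqrt{d_A}+\sqrt{d_B}\ge\sqrt D$ for $A\ne B$.

We have $\|\nabla d_A\|=O(\sqrt{d_A}/\lambda)$, and $\nabla^2d_A$ is diagonal with entries $O(\lambda^{-2})$. Hence $\|\nabla\psi_A\|=O(1/r)$ and $\|\nabla^2\psi_A\|=O(1/r^2)$. It follows that $|F_x|$, $\|\nabla F_x\|$ and $\|\nabla^2F_x\|$ are bounded by an absolute constant $C_1$. The row and column of $\nabla^2F_x$ indexed by $y_A$ vanish when $|y_A|>r$.

*The amplifying term.* Let $h$ be an even $C^2$ function with $h(0)=h'(0)=0$ and the following second derivative:

- $h''=\beta/2$ on $[0,r]$, and $h''$ increases to $\beta$ on $[r,2r]$;
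- $h''=\beta$ on $[2r,b]$, and $h''$ decreases to $0$ on $[b,2b]$;
- $h''=0$ on $[2b,6b]$;
- $-\beta/4\le h''\le0$ on $[6b,22b]$, chosen so that $h'=0$ on $[22b,\infty)$.

Then $0\le h\le44\beta b^2$. Put

$$h_{A,z}(u)=h(u)+\eta\,u_A(z)\,\zeta(u/b-2),\qquad H_z(y)=\sum_Ah_{A,z}(y_A).$$

For small $\eta$ we have $-\beta/4\le h_{A,z}''\le\beta$. A non-negative $\beta$-smooth function satisfies $(h'_{A,z})^2\le2\beta h_{A,z}$. Hence $\|\nabla H_z\|^2\le2\beta H_z$.

Let $H_0=(44\beta+1)b^2$ and $C_2=8\max\zeta'$. Define $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(u)=1-\zeta\big(\ln(u/H_0)/C_2\big).$$

Then $\Phi(u)=u$ on $[0,H_0]$, $\Phi$ is constant beyond $e^{C_2}H_0$, and $0\le-u\Phi''(u)\le1/8$. The loss is

$$g(w;z)=\tfrac12-\eta F_{x(z)}(v,y)-\Phi(H_z(y)).$$

*Admissibility.* We have $0\le\Phi\le e^{C_2}H_0$ and $\|\nabla(\Phi\circ H_z)\|^2\le2\beta e^{C_2}H_0$. So $g$ takes values in $[0,1]$ and is $L$-Lipschitz once $b$ and $\eta$ are small. Its Hessian is

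$$-\eta\nabla^2F_x-\Phi'(H_z)\operatorname{diag}(h''_{A,z})+|\Phi''(H_z)|\,\nabla H_z\nabla H_z^\top.$$

Require $\eta C_1\le\beta/2$. The three terms are then at most $\frac\beta2I$, $\frac\beta4I$ and $\frac\beta4I$, respectively.

For the lower bound, let $\Pi$ project onto $v$ and the coordinates with $|y_A|\le r$. The three terms are at least $-\frac\beta2\Pi$, $-\frac\beta2\Pi-\beta(I-\Pi)$ and $0$, respectively. Thus $\|\nabla^2g\|\le\beta$.

*The trajectory.* At a step $t\le s$, the label $x$ is new, so $v_x=0$, and also $y=0$. Since $\zeta(0)=\zeta'(0)=h'(0)=0$, the step only sets $v_x=\eta c/t\ge\lambda$.

After step $s$, we therefore have $\zeta(v_x/\lambda)=\mathbf 1_{A'}(x)$ and $\zeta'(v_x/\lambda)=0$ for all $x$. Hence $\psi_A=1$, every other $\psi_B$ is zero, and all their gradients vanish. By induction these relations persist. Only $y_A$ and $v_{x^*}$ move, where $x^*$ is the repeated label. Every contribution to their increments is non-negative. There are four stages.

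1. While $v_{x^*}<r$, it gains at least $\eta c/t$ per step. Since $r\le\eta c$, we have $v_{x^*}\ge r$ from time $8m$ on.
2. After that, $y_A$ gains at least $\eta rc/t$ while $y_A\le r/2$, and at least $\beta rc/(4t)$ while $r/2\le y_A\le3r$. So it reaches $3r$ by a time $t_1\lesssim m$.
3. While $y_A\le b$, we have $h'(y_A)\ge\beta(y_A-2r)$. Each step therefore multiplies $y_A-2r$ by at least $1+a/t$. Since $\prod_{t_1<t\le t_2}(1+a/t)\gtrsim(t_2/t_1)^a$, the coordinate reaches $b$ by a time $t_2\lesssim mr^{-1/a}$.
4. It then gains at least $\beta bc/(2t)$ per step until it reaches $6b$, by a time $t_3\lesssim mr^{-1/a}$.

The hypothesis gives $mr^{-1/a}\le(\eta cC_0)^{-1/a}T$. For large $C_0$ we get $t_3\le T/2$, so the averaged coordinate satisfies $\bar y_A\ge3b$.

Consequently $\Phi(H_z(\bar y))=h(\bar y_A)+\eta u_A(z)$ for every $z$. This proves (8) with $\xi(x)=\eta F_x(\bar v,\bar y)$, which is non-negative and vanishes off $A'$. For the label recorded at step $t<s$, we have $\xi(x)\le\eta(\eta c/t+r^2)\le2\eta/t$. Also $\xi(x^*)\le2\eta$. Since $\eta\le1/4$, it follows that $\|\xi\|\le1$. □

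### C.2. A Selection Instance

Let $q\ge16$ and $1\le m\le\epsilon k$ be integers, where $\epsilon$ is a small constant. Take $\mathcal X=\{0\}\cup([m]\times[q])$. Label $0$ has probability $1/2$, and the other labels are equally likely.

Greedy packing gives at least $q^m/(2^mq^{m/2})\ge q^{m/4}$ words in $[q]^m$ at pairwise Hamming distance at least $m/2$. Let $\mathcal C$ consist of their graphs, each with the label $0$ added.

An example is $z=(x,\omega)$, where $\omega$ is uniform on $\{0,1\}^{\mathcal C}$ and independent of $x$. Put $u_A(z)=\omega_A$. Lemma C.1 applies with $D=m$ and with $m+1$ in place of $m$, because

$$\sqrt m\,\Big(\frac\tau{m+1}\Big)^{1+a}\ge2^{-1-a}\Big(\frac km\Big)^{a+1/2}\ge C_0.$$

Let $A^*$ maximize $\sum_i\omega_{i,A}$, with ties broken in a fixed order. We use the standard fact that the expected maximum of $M\ge2$ independent averages of $n$ fair signs is at least a constant times $\sqrt{\min\{\ln M,n\}/n}$. Also, $\mathbb E\|\hat P-P\|^2\le1/n$.

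Suppose that a sampler satisfies the hypothesis of Lemma C.1 with $A=A^*$ on an event $E$ that is independent of $(\omega_i)_i$. Then (8) gives, for a constant $c_1>0$,

$$\mathbb E[\mathcal G(\bar w_T)\mathbf 1_E]\ge c_1\,\mathbb P(E)\sqrt{\frac{\min\{m\ln q,\,n\}}n}-\frac1{\sqrt n}.\tag{9}$$

### C.3. Proof of Theorem 5.1

It suffices to obtain each of the two terms, capped at 1, on a separate instance. Let $K=\min\{\kappa,k\ln(e+n/k),n\}$, and let $K_0$ be a large constant.

**The second term when $K\ge K_0$.** Put $\mu=\min\{K,k\}$, so that $1\le K/\mu\le\ln(e+n/\mu)$. Use Appendix C.2 with

$$m=\lfloor\epsilon\mu\rfloor,\qquad q=\lceil16e^{K/\mu}\rceil.$$

Since $K_0$ and $T$ are large, $m\ge\epsilon\mu/2$. For small $\epsilon$, we have $n':=8qm\le n$.

Let $E$ be the event that at most $m/10$ labels of $A^*$ are missing from the first $n'$ examples. The expected number of missing labels is at most $me^{-4}+2^{-n'}\le m/50$, so $\mathbb P(E)\ge4/5$. By symmetry, the conditional probability of $E$ is the same for every value of $(\omega_i)_i$. Hence $E$ is independent of these variables.

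On $E$, the sampler visits the first occurrences in $[n']$ of the labels of $A^*$, in increasing order of index, and then repeats the last one. Off $E$, it always uses index 1. The plan is determined by a subset of $[n']$ of size at most $m+1$. Hence, for small $\epsilon$,

$$I(S;\pi)\le2m\ln(8eq)\le K\le\kappa.$$

An output depending only on $z_1$ has $\mathbb E|\mathcal G|\le2/\sqrt n$. Since $m\ln q\ge\epsilon K/2$, inequality (9) gives

$$\mathbb E\,\mathcal G(\bar w_T)\ge\frac{4c_1}5\sqrt{\frac{\epsilon K}{2n}}-\frac3{\sqrt n}\gtrsim\sqrt{\frac Kn}.$$

**The second term when $K<K_0$.** Let $z$ be a fair sign, and let $g(w;z)=\frac12-\eta z\phi(w)$ with $\eta$ small. Put $\nu=\min\{1,\sqrt\kappa\}$ and $\Sigma=\sum_{i\ge3}z_i$. The sampler uses one index $J\in\{1,2\}$ at every step, where

$$\mathbb P(J=1\mid S)=\tfrac12+\tfrac\nu4(z_1-z_2)\operatorname{sgn}\Sigma.$$

Bounding the KL divergence from a fair coin by the $\chi^2$ divergence gives $I(S;J)\le\nu^2\le\kappa$. The output is $z_Jw^+$ for a deterministic $w^+\ge\eta c$. Therefore

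$$\mathbb E\,\mathcal G(\bar w_T)=\frac{\eta\,\phi(w^+)}n\Big(1+\frac\nu2\,\mathbb E|\Sigma|\Big)\gtrsim\frac\nu{\sqrt n}\gtrsim\sqrt{\frac Kn}.$$

**The first term.** For a small constant $\epsilon$, put

$$D=\max\{1,\lfloor\epsilon\bar\kappa/\ln n\rfloor\},\qquad m=\lfloor\epsilon\min\{n,\tau D^\theta\}\rfloor\ge1.$$

We need a lower bound of order $m/n$. Note that $D\le k$, so $m\le\tau k^\theta=k$.

Let $N=n^4$ and $V=(N+1)^D$. Put $\ell=0$ if $D=1$. Otherwise put $\ell=\lceil\log_2(n^3V)\rceil$, in which case $D\le\ell\le\bar\kappa$ for small $\epsilon$.

If $\ell>m$, then $m\le K$, and the bound already proved gives $\sqrt{K/n}\ge m/n$. So assume $\ell\le m$, which implies $D\le m$.

Let $z=x$ be uniform on $[N]$, and put $u_A=\mathbf 1_A$. The *candidates* are the $2^\ell$ index sets $[m]\cup J$ with $J\subseteq\{m+1,\dots,m+\ell\}$. All $n$ labels are distinct except with probability $n^{-2}$.

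If $D=1$, let $\mathcal C$ contain all subsets of $[N]$. Otherwise, mark each subset independently with probability $1/(n^2V)$. Let $\mathcal C$ contain the marked sets that have no other marked set at distance less than $D$.

For a fixed sample with distinct labels, the probability that no candidate has a marked label set is at most $e^{-n}$. Each set has at most $V$ sets within distance $D$, so the first marked candidate is discarded with probability at most $n^{-2}$. In both cases we can therefore fix $\mathcal C$ so that, with probability at least $1-3n^{-2}$ over $S$, the labels are distinct and some candidate has its label set in $\mathcal C$.

Lemma C.1 applies with $2m$ in place of $m$, because

$$\sqrt D\,\big(\tau/(2m)\big)^{1+a}\ge(2\epsilon)^{-1-a}\ge C_0.$$

The sampler chooses such a candidate, or $[m]$ if there is none. It visits these indices in increasing order and then repeats the last one. Thus $I(S;\pi)\le\ell\ln2\le\kappa$.

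On the good event, $\hat P(x)-P(x)\ge1/(2n)$ for every recorded label. So (8) gives $\mathcal G(\bar w_T)\ge\eta m/(2n)$. The bad event contributes at least $-3n^{-2}$ to the expectation. Hence $\mathbb E\,\mathcal G(\bar w_T)\gtrsim m/n$. □

### C.4. Proof of Theorem 5.2

Use Appendix C.2 with $q=16$ and $m=\lfloor\epsilon\min\{k,n\}\rfloor$. Let

$$E=\{\sqrt m\,\|\hat P-P\|\le1/640\}.$$

This event depends only on the labels, and $\mathbb P(E^c)\le640^2m/n$.

On $E$, each of the first $\lceil9m/10\rceil$ steps draws uniformly among the examples whose label is an unused non-zero label of $A^*$. More than $m/10$ such labels remain before each of these steps. Their population mass exceeds $1/320$, so their empirical mass is at least $1/640$.

Later steps draw uniformly among the examples with label $0$, excluding used examples if $T\le n/4$. At least $n/640$ examples are always eligible. Off $E$, sample uniformly, without replacement if $T\le n/4$.

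This sampler is $640$-bounded. By (9),

$$\mathbb E\,\mathcal G(\bar w_T)\ge\frac{c_1}2\sqrt{\frac mn}-\frac1{\sqrt n}-640^2\,\frac mn\gtrsim\sqrt{\frac mn},$$

provided that $\epsilon$ is small and $n,T$ are large. □

### C.5. Proof of Proposition 5.3

Let $z\in\{0,1\}$, and put

$$g(w;1)=\tfrac12-\eta\phi(w),\qquad g(w;0)=\tfrac12-h_0(w).$$

Here $h_0$ is even, $h_0(0)=0$, and $h_0'(w)=\beta\min\{w,(2b-w)_+\}$ for $w\ge0$. The loss is admissible for small constants $\eta$ and $b\le\min\{1/2,\eta/\beta\}$.

Let $S$ consist of zeros, and let $S'$ differ from it only in $z_1'=1$. On $S$, all iterates are zero. On $S'$, the iterates are non-decreasing. Whichever example is drawn, $w_t'\ge(1+a/t)w_{t-1}'$ as long as $w_{t-1}'\le b$.

Put $j=\lfloor\min\{n,\tau\}\rfloor$, which is at most $T/2$ for large $T$. Under either sampling scheme, index 1 occurs in the first $j$ steps with probability at least $j/(2n)$. On that event $w_j'\ge\eta c/j$. So for all $t\ge T/2$,

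$$w_t'\gtrsim\min\{1,\,T^a/j^{1+a}\}=1.$$

The difference $g(\bar w_T;0)-g(\bar w_T';0)=h_0(\bar w_T')$ is always non-negative, and it is at least a positive constant on this event. Its expectation is therefore $\gtrsim j/n$. The same argument applies to $w_T'$. □
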